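# A Short Proof of the Singular Value Bound for Approximate Regularization Paths in Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along the regularization path of a quadratically constrained nuclear norm minimization problem, the change in the singular values obeys a bound due to Blomberg, Rojas and Wahlberg. Their proof uses the subdifferential of the nuclear norm, a Lagrange multiplier, and a geometric maximization over a ball cut by a half-space. In this paper, we replace these steps by one comparison. If $x$ and $y$ are solutions for a smaller and a larger parameter value, and $x$ has positive cost, then $(1-t)(x+ty)$ costs less than $x$ for $0<t<1$, so it violates the constraint on $x$. Expanding this violation to first order in $t$ gives the key estimate. The full bound follows with unchanged constants, for every linear map and every choice of minimizers.

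*Index Terms*: nuclear norm, regularization path, singular values, model order reduction.

## 1. Introduction

Low-rank matrices describe simple models in control, signal processing and system identification. Since the rank is hard to minimize, it is often replaced by the nuclear norm $\|X\|_*=\sum_i\sigma_i(X)$, where $\sigma_1(X)\ge\dots\ge\sigma_p(X)$ are the singular values of $X\in\mathbb R^{p\times p}$ [1].

Given a linear map $\mathcal A:\mathbb R^n\to\mathbb R^{p\times p}$, a vector $x_o\in\mathbb R^n$ and a parameter $\lambda\ge0$, we study the problem

$$
\begin{aligned}
&\underset{z\in\mathbb R^n}{\text{minimize}} && \|\mathcal A(z)\|_*\\
&\text{subject to} && \|z-x_o\|_2\le\lambda .
\end{aligned}\tag{1}
$$

Its solutions $x^{\rm opt}_\lambda$ form the *regularization path*. In practice, (1) is solved on a grid, and the solution at a grid point $\lambda^\star$ is reused for nearby $\lambda\ge\lambda^\star$. One then needs to know how large the resulting error can be.

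Guarantees on the cost were given in [2] for semidefinite problems and in [3] for Hankel matrices. The main theorem of Blomberg, Rojas and Wahlberg [4, Theorem 2.2] controls the whole vector of singular values. The substantial part of its proof is an estimate of the distance between two solutions. There, the optimality conditions supply a subgradient parallel to $x_o-x^{\rm opt}_{\lambda^\star}$. This subgradient confines $x^{\rm opt}_\lambda$ to a half-space, and the distance is maximized over the feasible part of that half-space.

Such distance estimates are also known for general convex costs, see [5, Theorem 8.1] and [6, Theorem 2.3], where they again come from a radial subgradient. Alternatively, one can identify the solution as the projection of $x_o$ onto a sublevel set [6, Proposition 1.1(iv)] and apply the variational inequality for projections [7, Theorem 3.16].

The contribution of this paper is a proof of [4, Theorem 2.2] that needs no characterization of the solution. It works directly from the definition of a minimizer and the norm axioms. As in [4], Mirsky's classical inequality is used to pass from matrices to singular values. We include its short proof, so that no cited result is needed.

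## 2. Error bound for approximation of (1)

Fix $0\le\lambda^\star\le\lambda$, and let $x:=x^{\rm opt}_{\lambda^\star}$ and $y:=x^{\rm opt}_\lambda$ be any minimizers of (1) for these two values. Write

$$
\sigma:=\sigma(\mathcal A(x)),\qquad \tau:=\sigma(\mathcal A(y)),\qquad J:=\|\mathcal A(x)\|_*=\sum_i\sigma_i .
$$

The quantity to be bounded is

$$
\|\sigma-\tau\|_2^2=\sum_{i=1}^p(\sigma_i-\tau_i)^2. \tag{2}
$$

Since $x$ is also feasible for $\lambda$,

$$
\|\mathcal A(y)\|_*=\sum_i\tau_i\le J. \tag{3}
$$

### 2.1. Perturbation of the solution using a test point

The following lemma is the distance estimate of [4, Lemma 2.4].

**Lemma 2.1.** *If $J>0$, then $\|x-y\|_2^2\le\lambda^2-(\lambda^\star)^2$.*

*Proof.* For $0<t<1$, put

$$
z_t:=(1-t)(x+ty)=(1-t)x+ty-t^2y .
$$

By (3) and the triangle inequality, $\|\mathcal A(z_t)\|_*\le(1-t)(1+t)J<J$. Hence $z_t$ is infeasible for $\lambda^\star$. Expanding the square,

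$$
\begin{aligned}
(\lambda^\star)^2<\|z_t-x_o\|_2^2
&=(1-t)\|x-x_o\|_2^2+t\|y-x_o\|_2^2-t\|x-y\|_2^2+\mathcal O(t^2)\\
&\le(\lambda^\star)^2+t\left(\lambda^2-(\lambda^\star)^2-\|x-y\|_2^2\right)+\mathcal O(t^2).
\end{aligned}
$$

Subtract $(\lambda^\star)^2$, divide by $t$, and let $t\to0$. ∎

**Remark 2.1.** Expanding a squared distance along the segment $(1-t)x+ty$ is the textbook proof of the projection inequality, and we borrow that idea. On the segment, however, (3) only shows that the cost is at most $J$, which does not exclude feasibility. The projection route therefore needs a separate argument that no point of cost at most $J$ lies in the open ball. The term $-t^2y$ removes this step: it makes the cost strictly smaller than $J$ without affecting the first-order expansion. We never need to show that a constraint is active or that a solution is unique. Unlike the results for general convex costs in [5, 6], the argument uses the homogeneity of the norm.

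### 2.2. Bound on the singular value error, (2)

Let $C_{\mathcal A}\ge0$ be any constant such that

$$
\|\mathcal A(z)\|_F^2\le C_{\mathcal A}\|z\|_2^2\quad\text{for all }z\in\mathbb R^n. \tag{4}
$$

We use Mirsky's inequality [8] in the following form.

**Lemma 2.2.** *For all $X,Y\in\mathbb R^{p\times p}$, $\ \|\sigma(X)-\sigma(Y)\|_2\le\|X-Y\|_F$.*

*Proof.* See the Appendix. ∎

We can now prove the main theorem of [4]. Below, $e_i$ is the $i$th unit vector and $i^{\min}$ is any index of a smallest entry of $\sigma$.

**Theorem 2.1.** *For $p\ge2$,*

$$
\|\sigma-\tau\|_2^2\le\min\left\{\|\sigma-Je_{i^{\min}}\|_2^2,\ C_{\mathcal A}\left(\lambda^2-(\lambda^\star)^2\right)\right\}=:s_{\lambda^\star}(\lambda). \tag{5}
$$

*The bound by the second argument also holds for $p=1$.*

*Proof.* If $J=0$, then $\sigma=\tau=0$ by (3), and there is nothing to prove. Otherwise, Lemma 2.2, (4) and Lemma 2.1 give the second bound:

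$$
\|\sigma-\tau\|_2^2\le\|\mathcal A(x-y)\|_F^2\le C_{\mathcal A}\left(\lambda^2-(\lambda^\star)^2\right).
$$

For the first bound, note that $0\le\tau_i\le J$ and $\sigma_i\ge\sigma_p$, and that $J\ge2\sigma_p$ because $p\ge2$. Together with (3), this gives

$$
\|\sigma-\tau\|_2^2=\|\sigma\|_2^2+\sum_i\tau_i(\tau_i-2\sigma_i)\le\|\sigma\|_2^2+J(J-2\sigma_p)=\|\sigma-Je_{i^{\min}}\|_2^2 .\qquad∎
$$

**Remark 2.2.** The condition $p\ge2$ is not stated in [4], but the first bound is false without it. Take $n=p=1$, $\mathcal A(z)=z$, $x_o=1$ and $0<\lambda^\star<\lambda<1$. Then (2) equals $(\lambda-\lambda^\star)^2$, while the first argument in (5) is zero. Likewise, Lemma 2.1 needs $J>0$, since for $\mathcal A=0$ every feasible point is optimal. The theorem itself requires no assumption on $J$.

**Remark 2.3.** The companion bound on the cost, [4, Theorem 2.1], is independent of the above and amounts to the Cauchy–Schwarz inequality. For any subgradient $a$ of $\|\mathcal A(\cdot)\|_*$ at $x$,

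$$
J-\|\mathcal A(y)\|_*\le a^T(x-y)\le\lambda\|a\|_2-a^T(x_o-x).
$$

## 3. Algorithm

### 3.1. Model order reduction

In the application treated in [4], $x_o=g_o$ is an impulse response of length $n=2p-1$, and $\mathcal A$ is the Hankel map $\mathcal H(g)=(g_{i+j-1})_{i,j=1}^p$, with $p\ge2$. Each $g_k$ occurs at most $p$ times in $\mathcal H(g)$. Thus (4) holds with $C_{\mathcal H}=p$, and hence also with the value $C_{\mathcal H}=n$ used in [4].

### 3.2. Number of evaluations

Given a tolerance $\varepsilon>0$, Algorithm 2 of [4] starts at $\lambda_0^\star=0$, where the solution $g_o$ requires no computation. It takes $\lambda^\star_{i+1}$ to be the first $\lambda\in(\lambda_i^\star,\|g_o\|_2]$ with $s_{\lambda_i^\star}(\lambda)=\varepsilon$ and solves (1) there. If there is no such $\lambda$, it stops. By Theorem 2.1, reusing the latest solution keeps (2) at most $\varepsilon$ on all of $[0,\|g_o\|_2]$.

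The counting argument of [4, Theorem 3.2], which is the case $C_{\mathcal H}=n$ below, now applies.

**Theorem 3.1.** *The algorithm solves (1) at most $\lfloor C_{\mathcal H}\|g_o\|_2^2/\varepsilon\rfloor$ times.*

*Proof.* By (5), each step satisfies $\varepsilon\le C_{\mathcal H}\left((\lambda^\star_{i+1})^2-(\lambda^\star_i)^2\right)$. Summing over $m$ steps gives $m\varepsilon\le C_{\mathcal H}(\lambda_m^\star)^2\le C_{\mathcal H}\|g_o\|_2^2$. ∎

## 4. Conclusion

We have derived the singular value bound of [4] from one family of test points, Mirsky's inequality and a termwise estimate. The proof uses no subgradients, multipliers, projections or auxiliary optimization problems. It also covers $\lambda^\star=0$, non-injective maps and non-unique solutions.

## 5. Appendix

*Proof of Lemma 2.2.* We follow the standard summation-by-parts proof of von Neumann's trace inequality [9], cf. [10]. Take singular value decompositions $X=\sum_i\sigma_i(X)u_iv_i^T$ and $Y=\sum_j\sigma_j(Y)\tilde u_j\tilde v_j^T$, and set $\sigma_{p+1}(\cdot):=0$. Define

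$$
\begin{aligned}
P_k&:=\sum_{i\le k}u_iv_i^T, &\qquad \alpha_k&:=\sigma_k(X)-\sigma_{k+1}(X)\ge0,\\
Q_l&:=\sum_{j\le l}\tilde u_j\tilde v_j^T, &\qquad \beta_l&:=\sigma_l(Y)-\sigma_{l+1}(Y)\ge0,
\end{aligned}
$$

so that $X=\sum_k\alpha_kP_k$ and $Y=\sum_l\beta_lQ_l$. Since $Q_l$ has spectral norm one, $\operatorname{Tr}P_k^TQ_l=\sum_{i\le k}u_i^TQ_lv_i\le k$. By symmetry, this trace is also at most $l$. Hence

$$
\operatorname{Tr}X^TY\le\sum_{k,l}\alpha_k\beta_l\min\{k,l\}=\sum_i\Big(\sum_{k\ge i}\alpha_k\Big)\Big(\sum_{l\ge i}\beta_l\Big)=\sigma(X)^T\sigma(Y).
$$

It follows that

$$
\|X-Y\|_F^2=\|\sigma(X)\|_2^2+\|\sigma(Y)\|_2^2-2\operatorname{Tr}X^TY\ge\|\sigma(X)-\sigma(Y)\|_2^2 .\qquad∎
$$
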